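# Optimal Confidence Diagrams for Ranking Large Language Models without the Bradley–Terry–Luce Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence diagrams for the ranking of $n$ language models when each edge of an Erdős–Rényi graph with edge probability $p$ is compared $L$ times. Existing inference for this design rests on the Bradley–Terry–Luce (BTL) model. We construct a polynomial-time diagram that is valid in finite samples under strong stochastic transitivity alone. It needs no link function and no condition on the smoothness or dimension of the prompts. If $np\ge\log^3 n$ and a Lipschitz condition holds, it orders every pair whose win rates differ by $(1+o(1))\sqrt{8\log n/(npL)}$. No diagram improves this constant, even when the BTL model is known to hold. The equivalence lasts until $L$ reaches a threshold, which we determine up to logarithmic factors. The threshold is $(np)^2$ under the Lipschitz condition, and $n^2p$ if the win rates also have no large gaps. Under transitivity alone it is $np$, for pairs that are not too close in rank. One variant of the diagram is valid with no transitivity assumption, and another certifies dominance across all prompts.

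## 1 Introduction

Large language models (LLMs) are commonly ranked by showing two responses to a judge and recording the preferred one. Since such rankings guide deployment in areas such as medicine and law, a user needs to know which parts of a ranking the data support. Wang, Han, Fang, Wang and Lu (2024) proposed to report a *confidence diagram*, a Hasse diagram that has the true ranking among its linear extensions with prescribed probability. Their scores are nonparametric functions of the prompt, but their preferences follow the logistic link of the BTL model. Their coverage is asymptotic, and their tests require a separation of order $(\log n/(npL))^{2/(d+4)}$ for prompts of dimension $d$.

It is natural to ask whether the existence of a true ranking is enough by itself. One cannot simply discard the prompts and fit a BTL model, because an average of BTL models is generally not BTL. Counting wins needs no model, but it is inefficient in this design. Each model meets only about $np$ opponents, and the luck of that draw produces an error of order $(np)^{-1/2}$ however large $L$ is. The BTL likelihood corrects for the opponents and reaches $(npL)^{-1/2}$.

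We show that this correction can be learned without a link function, with no first-order loss and no risk to coverage. Two ideas are involved. First, we compare two models by subtracting the *same* predicted outcomes from both of their records. The resulting self-normalized statistic is valid whatever the predictions are. Second, we obtain the predictions by alternating between smoothing the outcomes along estimated win rates and re-estimating the win rates from the residuals. This iteration contracts, and it drives the prediction error below the noise of a single edge.

### 1.1 Motivating Applications

**Example 1.1 (High-Dimensional Prompts).** Suppose the models have the same order at every prompt in a domain, while their margins vary arbitrarily with the prompt and the judge. Our diagram attains the parametric rate without embedding the prompts.

**Example 1.2 (Top-$K$ Inference).** A model placed above $n-K$ others in a correct diagram is among the top $K$. One diagram therefore certifies such claims for all models and all $K$ simultaneously.

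**Example 1.3 (Dominance across Prompts).** If the order changes with the prompt, one wants to certify that model $i$ is better than model $j$ at every prompt. A localized diagram does this without the logistic link.

### 1.2 Major Contributions

- We give a confidence diagram with finite-sample coverage under strong stochastic transitivity, and a variant that covers the win-rate ranking of arbitrary preferences (Theorem 4.2).
- We find the minimax resolution of confidence diagrams, including its constant. It is the same for the BTL model and for a large nonparametric class (Theorems 4.3 and 4.4).
- For three nonparametric classes, we locate up to logarithms the value of $L$ at which the parametric resolution becomes unattainable (Theorems 4.3 and 4.5).
- We remove the dependence on the prompt dimension when the ranking is common to all prompts. When it is not, we remove the link assumption (Corollary 4.6 and Theorem 4.7).

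### 1.3 Literature Review

Under the BTL model, Chen et al. (2019) establish the entrywise rate $\sqrt{\log n/(npL)}$. Gao, Shen and Zhang (2023) and Liu, Fang and Lu (2023) develop inference, and Yang and Ma (2026) treat general graphs. Contextual inference is studied by Wang et al. (2024), Zhang et al. (2025), and Avelar Menendez, Liu and Dai (2026). In particular, Zhang et al. obtain efficient inference for average score differences, given sufficiently accurate estimates of the score functions. All of these works assume a known link.

Without a link, most work concerns estimation; see Shah et al. (2017), Liu and Moitra (2020), and Pilliat, Carpentier and Verzelen (2024). Shah and Wainwright (2018) prove that counting wins is rate-optimal when the graph is redrawn for each repetition, which averages out the luck of the draw. Heckel et al. (2019) show that parametric assumptions help little under active sampling. Pananjady et al. (2020) study a fixed graph with randomly assigned items, and obtain rates that depend on its degrees.

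For inference, Frauen et al. (2026) study debiased estimators of nonparametric ranking scores. Mogstad et al. (2024) and Khosravi and Huo (2026) build rank confidence sets from directly estimated scores. To our knowledge, no earlier method gives link-free coverage at the BTL resolution on a sparse graph with repeated comparisons.

Several of our ingredients are classical. The update of the win rates is the difference estimator of Cassel, Särndal and Wretman (1976). Testing with adjusted outcomes follows Rosenbaum (2002). Sorting and smoothing appears in Chan and Airoldi (2014), and refinement on fresh subsamples in Mao, Weed and Rigollet (2018). Our Lipschitz condition resembles that of Giraud, Issartel and Verzelen (2023). The tail bounds adapt arguments of de la Peña, Klass and Lai (2004), Ramdas et al. (2020), and Waudby-Smith and Ramdas (2024).

### 1.4 Paper Organization

Section 2 states the model, Section 3 describes the method, and Section 4 gives the results. Complete proofs are in the appendices. The paper is theoretical, and the tuning constants are chosen to simplify the proofs.

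### 1.5 Notations

We take $n\ge3$ and write $[n]=\{1,\dots,n\}$, $\ell=\log n$ and $\psi(t)=1/(1+e^{-t})$. The $i$th row of a matrix $P$ is $P_i$, and $\|y\|^2=n^{-1}\sum_k y_k^2$. Limits are taken as $n\to\infty$, uniformly in $p$, $L$ and $P$. Constants $c,C$ may depend on parameters that are declared fixed. A statement holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, it holds with probability at least $1-n^{-A}$ for large $n$, with constants depending on $A$.

## 2 Model and Problem Formulation

### 2.1 Preference probabilities

Prompts $X$ are drawn from a distribution $\mu$ on an arbitrary space. At prompt $\mathbf x$, model $i$ is preferred to model $k$ with probability $P_{ik}(\mathbf x)=1-P_{ki}(\mathbf x)$. The contextual BTL model is the case $P_{ik}(\mathbf x)=\psi(\theta_i(\mathbf x)-\theta_k(\mathbf x))$. Define
$$P=\mathbb E P(X),\qquad \tau_i=\frac1n\sum_kP_{ik},\qquad v_i=\frac1n\sum_kP_{ik}(1-P_{ik})\le\frac14 .$$
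We call $\tau_i$ the *win rate* of model $i$.

### 2.2 Comparison random graph and pairwise comparisons

Each pair is an edge independently with known probability $p$. Each edge is compared $L$ times, independently and on independent prompts. Let $Y_{ik}=1-Y_{ki}$ be the fraction won by $i$, so that $LY_{ik}\sim\mathrm{Bin}(L,P_{ik})$. We set $Y_{ii}=1/2$. In the proofs, $Y$ is defined for all pairs and is independent of the graph.

### 2.3 Confidence diagrams

A diagram is a data-dependent strict partial order $\succ$ on $[n]$. It is *correct* if $i\succ j$ implies $\tau_i>\tau_j$. Equivalently, the ranking by win rates is a linear extension of it, however ties are broken. A diagram has *resolution* $\delta$ if $i\succ j$ whenever $\tau_i-\tau_j\ge\delta$.

## 3 Method

### 3.1 Score Estimation

Set
$$\eta=\frac1{2+\log\ell},\qquad \Gamma=\lceil\log_2n\rceil,\qquad J=\lceil\ell/\eta\rceil,\qquad q=\frac{\eta p}{2\Gamma+1}.$$
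Independently assign each edge to the training batch $B_t$ with probability $q(1-q)^{t-1}/p$, for $t\in[2\Gamma+1]$. Unassigned edges are *test edges*.

Given $B_1,\dots,B_{t-1}$, every other pair lies in $B_t$ independently with probability $q$. Given all batches, every other pair is a test edge independently with a common probability $p'\in[(1-\eta)p,\,p]$.

Given scores $s\in\mathbb R^n$ and a batch, we predict $P_{ik}$ as follows. List each edge of the batch in both orientations. Select the $J$ oriented edges $(i',k')$ with the smallest values of
$$\max\{|s_{i'}-s_i|,\ |s_{k'}-s_k|\},$$
breaking ties by index. Let $\widehat P_{ik}$ be the mean of their outcomes $Y_{i'k'}$, and let $\rho_{ik}$ be the largest selected distance. The *column predictor* allows only edges with $k'=k$. The *planar predictor* allows all edges. If fewer than $J$ edges are available, set $\widehat P_{ik}=1/2$ and $\rho_{ik}=\infty$.

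**Algorithm 1 (run separately for each predictor).**

1. Start from $s\equiv1/2$.
2. For $t=1,\dots,\Gamma$, compute $\widehat P$ from $s$ and $B_{2t-1}$. Let $U_i$ be the set of $k\ne i$ with $\{i,k\}\notin B_1\cup\dots\cup B_{2t-1}$, and update
$$s_i\leftarrow\frac1n\sum_{k\notin U_i}Y_{ik}+\frac1n\sum_{k\in U_i}\Big[\widehat P_{ik}+\frac{\mathbf 1\{\{i,k\}\in B_{2t}\}}{q}\,(Y_{ik}-\widehat P_{ik})\Big].$$
3. Output $\widehat P$ computed from $s$ and $B_{2\Gamma+1}$. For the column predictor, set $N_i=[n]$. For the planar predictor, let $N_i$ consist of the $\lceil(1-\eta)n\rceil$ indices $k$ with the smallest $\rho_{ik}$.

### 3.2 Hypothesis Testing

Consider $H_0:\tau_i\le\tau_j$. Let $O$ be the set of $k\in N_i\setminus\{i,j\}$ for which neither $\{i,k\}$ nor $\{j,k\}$ lies in a batch. Let $I_{ik}$ indicate that $\{i,k\}$ is a test edge. Define
$$Z_k=I_{ik}(Y_{ik}-\widehat P_{ik})-I_{jk}(Y_{jk}-\widehat P_{ik}),\qquad T_{ij}=\frac{\sum_{k\in O}Z_k}{\big(V_0+\sum_{k\in O}Z_k^2\big)^{1/2}},$$
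where $V_0=n^{-2}$. Both terms of $Z_k$ use the same prediction, and $|Z_k|\le1$.

The critical value $c_\alpha$ is the solution $t\ge1$ of
$$3\ell\,(t+1)\,e^{(1-t^2)/2}=\frac{\alpha}{2n^2}.\tag{1}$$
For fixed $\alpha$, we have $c_\alpha=(2+o(1))\sqrt\ell$.

### 3.3 Confidence Diagram for Ranking

**Algorithm 2.** Draw an arrow $i\to j$ if $T_{ij}\ge c_\alpha$ for either predictor. If the arrows contain a directed cycle, output the empty order. Otherwise output their transitive closure. Call the output $\widehat{\mathbf H}$.

The *assumption-free variant* $\widetilde{\mathbf H}$ makes three changes. It uses $N_i=[n]$ for both predictors, $V_0=(c_\alpha+1)^2/\eta^2$, and the critical value $c_\alpha/(1-\eta)$. Both diagrams are computable in polynomial time.

## 4 Theory

### 4.1 Assumptions

Fix $\alpha\in(0,1)$ and $\kappa\ge2$. The algorithms do not use $\kappa$.

**Assumption 4.1 (Strong Stochastic Transitivity).** If $\tau_i\le\tau_j$, then $P_{ik}\le P_{jk}$ for every $k$.

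**Assumption 4.2 (Lipschitz Rows).** For all $i,j$, we have $\|P_i-P_j\|_\infty\le\kappa|\tau_i-\tau_j|$.

**Assumption 4.3 (No Large Gaps).** The increasingly sorted win rates satisfy $\tau_{(r+s)}-\tau_{(r)}\le\kappa(s+\ell)/n$ for all $1\le r<r+s\le n$.

Assumption 4.2 says that no opponent separates two models much more than the average opponent does. Assumptions 4.1 and 4.2 hold for $P_{ik}=F(\theta_i-\theta_k)$ whenever $F'>0$ varies by at most a factor $\kappa$ on the relevant range. They are preserved by averaging matrices that share a ranking.

### 4.2 Convergence Rate of the Estimator

Let $M=\lceil64J/q\rceil$, so that $M\asymp\ell^2/(\eta^2p)$. Let $w_i$ be the smallest $w$ such that at least $M$ models have win rates within $w$ of $\tau_i$.

**Theorem 4.1.** Let $np\ge\ell^3$ and $L^{-1/2}\le\sigma\le1$. The output of Algorithm 1 satisfies the following bounds w.o.p., simultaneously for all $i$.

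(a) Under Assumption 4.1, if $\sigma^{-2}\le np/\ell^3$, the column predictor satisfies $\|\widehat P_i-P_i\|\le4\sqrt{w_i}+o(\sigma)$.

(b) Suppose $\|P_i-P_j\|_\infty\le\kappa|\tau_i-\tau_j|+b_0$ for all $i,j$, and $\sigma^{-2}\le(np)^2/\ell^5$. Then the planar predictor satisfies
$$\max_{k\in N_i}|\widehat P_{ik}-P_{ik}|\le Cb_0+o(\sigma),\qquad \|\widehat P_i-P_i\|\le C\big(b_0+\sqrt{M/n}\big)+o(\sigma).$$

(c) Under Assumptions 4.2 and 4.3, if $\sigma^{-2}\le n^2p/\ell^3$, the planar predictor satisfies $\|\widehat P_i-P_i\|_\infty=o(\sigma)$.

*Proof sketch.* Errors in the scores control errors in the predictions. The update passes prediction errors back to the scores with a factor $\sqrt{\ell/(nq)}=o(1)$. Each round therefore halves the score error until it reaches a floor. See Appendix A.1.

### 4.3 Validity of Confidence Diagram

**Theorem 4.2.** Let $n\ge3$, $p\in(0,1]$ and $L\ge1$ be arbitrary.

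(i) Under Assumption 4.1, with probability at least $1-\alpha$ every arrow $i\to j$ drawn by Algorithm 2 satisfies $\tau_i>\tau_j$. On this event $\widehat{\mathbf H}$ is correct.

(ii) The same holds for $\widetilde{\mathbf H}$ with no assumption on $P$.

The proof is in Appendix A.2. The probability includes the randomness of the comparison graph.

### 4.4 Resolution of Confidence Diagram

We consider three cases, each with its own threshold $L_*$.

| Case | Assumptions | Pairs covered | $L_*$ |
|---|---|---|---|
| (a) | 4.1 | those with at least $\ell^3/p$ win rates in $[\tau_j,\tau_i]$ | $np/\ell^3$ |
| (b) | 4.1, 4.2 | all | $(np)^2/\ell^5$ |
| (c) | 4.1–4.3 | all | $n^2p/\ell^3$ |

**Theorem 4.3.** Let $np\ge\ell^3$ and fix $\epsilon>0$. In each case, with probability at least $1-\alpha-o(1)$, the diagram $\widehat{\mathbf H}$ is correct and has $i\succ j$ for every covered pair with
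$$\tau_i-\tau_j\ \ge\ 4\sqrt{\frac{(v_i+v_j+\epsilon)\log n}{np\,\min(L,L_*)}}.\tag{2}$$
The same holds for $\widetilde{\mathbf H}$ with $L_*=np/\ell^3$ in all three cases.

*Proof sketch.* By Theorem 4.1, prediction errors contribute negligibly to the variance of $\sum_kZ_k$. Half of the constant 4 pays for the critical value. The other half ensures that all pairs exceed it simultaneously. See Appendix A.3.

### 4.5 Lower Bounds

The constant in (2) cannot be improved near any bounded BTL model.

**Theorem 4.4.** Let $np\ge\ell^3$, and fix $\epsilon\in(0,4)$ and $C_0$. Take any $\theta^0\in[-C_0,C_0]^n$ and any procedure that outputs a diagram. There is a BTL score vector, equal to $o(1)$ at the multiples of $\lceil\ell\rceil$ and to $\theta^0$ elsewhere, under which the following event has probability $o(1)$: the diagram is correct and has $i\succ j$ for all pairs with
$$\tau_i-\tau_j\ge(4-\epsilon)\sqrt{\frac{(v_i+v_j)\log n}{npL}}.$$

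The proof is in Appendix A.4. For $\theta^0=0$, its matrices and critical pairs belong to cases (a) and (b). For $\theta^0$ equally spaced in $[-\eta,\eta]$, they belong to case (c). In both settings $v_i\to1/4$. Hence, for $L\le L_*$, **the minimax resolution in each case is**
$$(1+o(1))\sqrt{\frac{8\log n}{npL}},$$
**the same as for the BTL model with bounded scores.**

The thresholds are also necessary, up to logarithms.

**Theorem 4.5.** Let $np\ge\ell^3$, $p\le1/3$ and $n$ be large. For every procedure and each setting below, there are a matrix and a pair with $\tau_i-\tau_j\ge\delta_*$ for which $\mathbb P(i\succ j)\le2/3$.

- **(a)** Assumption 4.1 holds, $[\tau_j,\tau_i]$ contains at least $n/2$ win rates, and $\delta_*=c/(np)$.
- **(a′)** Assumption 4.1 holds, $[\tau_j,\tau_i]$ contains at least $m$ win rates for a given $2\le m\le n/2$, and $\delta_*=c/\sqrt{np(1+mpL)}$.
- **(b)** Assumptions 4.1 and 4.2 hold, $L\le n^2$, and $\delta_*=c/(np\,L^{1/4}\ell)$.
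- **(c)** Assumptions 4.1–4.3 hold, $L\le n^2$, and $\delta_*=c/\sqrt{n^3p^2\ell^3}$.

The proof is in Appendix A.5. In the stated ranges, the parametric rate is impossible in the three cases once $L\gg np\,\ell$, $L\gg(np)^2\ell^6$ and $L\gg n^2p\,\ell^4$, respectively. By (a′), it is also impossible when $m\ll1/(p\ell)$ and $L\gg\ell$. Thus the rank condition in case (a) cannot be dropped.

In cases (a) and (c), these bounds match (2) up to logarithms beyond the threshold as well. In case (b), the optimal rate beyond the threshold remains open.

### 4.6 Contextual Ranking

**Corollary 4.6.** Consider a contextual BTL model with measurable scores and $|\theta_i(\mathbf x)-\theta_j(\mathbf x)|\le\log\kappa$. Suppose that one ranking sorts the scores at every prompt. Let $np\ge\ell^3$ and $L\le(np)^2/\ell^5$. With probability at least $1-\alpha-o(1)$, this ranking extends $\widehat{\mathbf H}$, and $i\succ j$ whenever
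$$\mathbb E[\theta_i(X)-\theta_j(X)]\ge12\kappa\sqrt{\log n/(npL)}.$$

*Proof.* On $[-\log\kappa,\log\kappa]$ we have $1/(4\kappa)\le\psi'\le1/4$. Let $i$ be ranked above $j$, and let $g=\mathbb E[\theta_i(X)-\theta_j(X)]$. Then $g/(4\kappa)\le P_{ik}-P_{jk}\le g/4$ for all $k$. So case (b) of Theorem 4.3 applies, and $4\sqrt8<12$. ∎

Now let the ranking vary over a domain $\Omega$, and let $\tau_i(\mathbf x)$ be the win rates of $P(\mathbf x)$. For a set $W$ of prompts, put $P^W=\mathbb E[P(X)\mid X\in W]$.

**Assumption 4.4 (Windows).** Each $\mathbf x\in\Omega$ has a window $W(\mathbf x)$ with $\max_{i,k}|P_{ik}(\mathbf x)-P_{ik}^{W(\mathbf x)}|\le b$, for a known $b\le1/2$. The windows and their masses are known. There are at most $n^{A_0}$ of them for a fixed $A_0$, and each has mass at least $\mu_0$.

For each window $W$, put $L_W=\max\{1,\lfloor L\mu(W)/2\rfloor\}$. Keep the edges with at least $L_W$ prompts in $W$, and keep their first $L_W$ such comparisons. These data follow Section 2.2 with matrix $P^W$, with $L_W$ repetitions, and with edge probability
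$$p_W=p\,\mathbb P\{\mathrm{Bin}(L,\mu(W))\ge L_W\}.$$
Run Algorithm 1 on these data. Before computing $T_{ij}$, reverse each test win of $i$ and each test loss of $j$ independently with probability $2b$.

Following the intersection–union principle (Berger, 1982), draw $i\to j$ if the planar statistic reaches $c_\alpha$ in *every* window. Form $\widehat{\mathbf H}_\Omega$ from these arrows as in Algorithm 2.

**Theorem 4.7.** Suppose Assumption 4.4 holds and each $P(\mathbf x)$ satisfies Assumption 4.1. With probability at least $1-\alpha$, every relation $i\succ j$ in $\widehat{\mathbf H}_\Omega$ satisfies $\tau_i(\mathbf x)>\tau_j(\mathbf x)$ for all $\mathbf x\in\Omega$.

Suppose also that each $P(\mathbf x)$ satisfies Assumption 4.2 and that $np\min(1,L\mu_0)\ge3\ell^3$. Then with probability at least $1-\alpha-o(1)$, in addition $i\succ j$ whenever
$$\inf_{\mathbf x\in\Omega}\{\tau_i(\mathbf x)-\tau_j(\mathbf x)\}\ge C\Big(b+\sqrt{\frac{\ell}{npL\mu_0}}+\frac{\ell^3}{(np)^{3/2}}\Big).\tag{3}$$

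The proof is in Appendix A.6.

**Remark 4.8.** Suppose that $\mu$ has a Lipschitz density bounded below on $[0,1]^d$, and that $\Omega$ is bounded away from the boundary. Suppose also that the first and second derivatives of $P_{ik}(\cdot)$ have a known bound. Cubes of side $h$ centered on a grid of mesh $h^2$ give $b=Ch^2$ and $\mu_0=ch^d$. Take $h=\max\{(\ell/(npL))^{1/(d+4)},1/n\}$ and let $np\ge n^{c}$. Then (3) gives the separation $(\ell/(npL))^{2/(d+4)}$ of Wang et al. (2024), plus $\ell^3(np)^{-3/2}$. The extra term is negligible until $L$ reaches $(np)^{2+3d/4}$, up to logarithms.

## A Proof of Theorems in Section 4

### A.1 Proof of Theorem 4.1

Put $\xi_{ik}=Y_{ik}-P_{ik}$ and $\gamma=\sqrt{\ell/(nq)}$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_{ik}}\le e^{\lambda^2\sigma^2/8}$. Since $1/\eta$ grows more slowly than any power of $\ell$,
$$\gamma^2\le\frac Mn\asymp\frac{\ell^2}{\eta^2np}\to0.\tag{4}$$
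We first record three facts that hold w.o.p. in every round.

*Fact 1: occupancy.* A deterministic set of at least $M/8$ unordered pairs contains at least $J$ edges of each batch. Indeed, each pair lies in a given batch with probability at least $q/2$, so the expected count is at least $4J$. By Chernoff's bound, the failure probability is at most $e^{-J}$, and $J/\ell\to\infty$. We apply this only to $O(n^2)$ sets determined by $\tau$.

*Fact 2: prediction noise.* Each $\widehat P_{ik}$ is within $C\sigma\sqrt\eta$ of the mean of $P$ over its selected edges. To see this, condition on the batch memberships and on the outcomes in earlier batches. The selected edges are then fixed, and their outcomes are fresh. The noise of an edge selected in both orientations cancels. The remaining mean noise is at most $C\sigma\sqrt{\ell/J}$ by the sub-Gaussian tail bound.

*Fact 3: the update.* The updated scores $s'$ satisfy
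$$|s_i'-\tau_i|\le C\gamma\big(\sigma+\|\widehat P_i-P_i\|\big)+C\gamma^2\|\widehat P_i-P_i\|_\infty.\tag{5}$$
With $\chi_k=\mathbf 1\{\{i,k\}\in B_{2t}\}$, we have
$$s_i'-\tau_i=\frac1n\sum_{k\notin U_i}\xi_{ik}+\frac1{nq}\sum_{k\in U_i}\chi_k\xi_{ik}+\frac1{nq}\sum_{k\in U_i}(\chi_k-q)(P_{ik}-\widehat P_{ik}).$$
Since $nq/\ell\to\infty$, we have $\sum_k\chi_k\le2nq$ w.o.p. Given the memberships, the sub-Gaussian tail bound makes the first two terms at most $C\gamma\sigma$. Given the earlier batches and their outcomes, the $\chi_k$ are independent Bernoulli($q$) variables. Bernstein's inequality for the third term then gives (5).

**Part (a).** Note that $|w_i-w_j|\le|\tau_i-\tau_j|$. Suppose that, for some $e\ge0$,
$$|s_j-\tau_j|\le e+w_j/2\quad\text{for all }j.\tag{6}$$
This holds initially with $e=1$.

Fix $(i,k)$. By Fact 1, the batch contains $J$ edges $(j,k)$ with $|\tau_j-\tau_i|\le w_i$. For these edges $w_j\le2w_i$, so $|s_j-s_i|\le2e+3w_i$. Every selected edge $(j,k)$ therefore satisfies the last inequality. For such an edge, (6) gives
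$$|\tau_j-\tau_i|\le4e+4w_i+|\tau_j-\tau_i|/2,$$
and hence $|\tau_j-\tau_i|\le8(e+w_i)$.

By Assumption 4.1, all rows with win rates in this range lie entrywise between the lowest and the highest such row. The difference of these two rows has entries in $[0,1]$ and mean at most $16(e+w_i)$. Together with Fact 2, this gives
$$\|\widehat P_i-P_i\|\le4\sqrt{e+w_i}+C\sigma\sqrt\eta.\tag{7}$$

Insert (7) in (5), and use $\|\widehat P_i-P_i\|_\infty\le1$ and the arithmetic–geometric mean inequality. We obtain
$$|s_i'-\tau_i|\le(e+w_i)/2+C(\gamma\sigma+\gamma^2).$$
So (6) persists with $e$ replaced by $e/2+C(\gamma\sigma+\gamma^2)$. After $\Gamma$ rounds, $e\le1/n+C(\gamma\sigma+\gamma^2)$. This is $o(\sigma^2)$, by (4) and $\sigma^2\ge\ell^3/(np)$. Applying (7) to the last batch proves (a).

**A bound for the planar predictor.** Let $r_{ik}$ be the smallest $r$ for which
$$\{i':|\tau_{i'}-\tau_i|\le r\}\times\{k':|\tau_{k'}-\tau_k|\le r\}$$
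has at least $M$ elements. This product set contains at least $(M-\sqrt M)/2\ge M/8$ distinct unordered pairs. Let $e=\|s-\tau\|_\infty$. Fact 1 gives the first inequality below:
$$\rho_{ik}\le r_{ik}+2e,\qquad|\widehat P_{ik}-P_{ik}|\le2\kappa(\rho_{ik}+2e)+2b_0+C\sigma\sqrt\eta.\tag{8}$$
The second follows from Fact 2 and the Lipschitz condition, which also holds for columns because $P_{ik}=1-P_{ki}$.

**Part (b).** Split the sorted models into consecutive groups of sizes between $M$ and $2M$. Each $w_k$ is at most the range of win rates in its group, and these ranges sum to at most one. Hence $\sum_kw_k\le2M$.

Since $r_{ik}\le w_k\le1$, we have $n^{-1}\sum_kr_{ik}^2\le2M/n$. By (4), (5) and (8), the next score error is at most
$$C\gamma\big(\sigma+e+b_0+\sqrt{M/n}\big)+C\gamma^2\le e/2+C\gamma(\sigma+b_0)+CM/n.$$
The condition $\sigma\ge\ell^{5/2}/(np)$ gives $M/(\eta n)=o(\sigma)$. Thus $e\le b_0+o(\sigma)$ after $\Gamma$ rounds, and (8) gives the bound on $\|\widehat P_i-P_i\|$.

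At most $\eta n$ indices $k$ have $w_k>2M/(\eta n)$. Therefore every $k\in N_i$ has $\rho_{ik}\le2M/(\eta n)+2e$. Another use of (8) gives the bound on $N_i$.

**Part (c).** Here $b_0=0$. By Assumption 4.3, every model has at least $\sqrt M$ win rates within $\kappa(\sqrt M+\ell)/n$ of its own. So $r_{ik}\le C\sqrt M/n=o(\sigma)$ for all $i,k$. Now (8) gives $\|\widehat P_i-P_i\|_\infty\le Ce+o(\sigma)$. By (5), the next score error is at most $e/2+o(\sigma)$. After $\Gamma$ rounds, $e\le1/n+o(\sigma)=o(\sigma)$, which proves (c). ∎

### A.2 Proof of Theorem 4.2

Part (i) follows from Lemma B.1 and a union bound over the ordered pairs and the two predictors.

For part (ii), fix a predictor and a pair with $\tau_i\le\tau_j$. Put $d_k=P_{ik}-P_{jk}$. Since $d_i+d_j=2P_{ij}-1\ge-1$, we have $\sum_{k\ne i,j}d_k\le1$.

Given the training data, the $Z_k$ are independent with means $p'd_k$, and these means do not involve $\widehat P$. Because $N_i=[n]$, the events $\{k\in O\}$ for $k\ne i,j$ are independent with a common probability $\pi$. For $0<\lambda\le\eta$, it follows that
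$$\mathbb E\prod_{k\in O}(1+\lambda Z_k)=\prod_{k\ne i,j}(1+\lambda\pi p'd_k)\le e^{\lambda}\le e^{1/2}.\tag{9}$$

Write $t=c_\alpha$, $S=\sum_OZ_k$ and $V=V_0+\sum_OZ_k^2$. Suppose that $S\ge t\sqrt V/(1-\eta)$. Take $\lambda$ with $u=\lambda\sqrt V\in[t,t+1]$, so that $\lambda\le\eta$. We have $\log(1+z)\ge z-z^2/(2(1-\eta))$ for $|z|\le\eta$. Therefore
$$\sum_{k\in O}\log(1+\lambda Z_k)\ge\frac{ut-u^2/2}{1-\eta}\ge\frac{t^2-1}2.$$

These values of $\lambda$ have measure at least $1/(t+1)$ under $d\lambda/\lambda$. They lie in the deterministic interval $[t/\sqrt{V_0+n},\,\eta]$, whose measure is at most $\log(2\sqrt n)\le3e^{-1/2}\ell$. Integrate (9) over this interval and apply Markov's inequality. The rejection probability is at most the left side of (1). A union bound completes the proof. ∎

### A.3 Proof of Theorem 4.3

Put $\sigma^{-2}=\min(L,L_*)$. Fix a covered pair satisfying (2), and let $g=\tau_i-\tau_j$. Then $\sigma\sqrt{\ell/(np)}=O(g)$.

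We apply Lemma B.2 with $a_k=P_{ik}$, $a_k'=P_{jk}$ and $x=2\ell+\sqrt\ell$. In its notation, we claim that w.o.p.
$$G\ge(1-o(1))g,\qquad\sqrt{\frac{\nu\ell}{np}}\le\sigma\sqrt{\frac{(v_i+v_j)\ell}{np}}+o(g),\qquad\frac{m\ell}{np}=o(g).\tag{10}$$

*Case (a).* Use the column predictor. Here $g\ge c\ell^2/(np)$, so $\ell/(np)=o(g)$. Since $m\le1$, the third claim follows.

The numbers $P_{ik}-P_{jk}$ lie in $[0,1]$ and sum to $ng$. Each $k\ne i,j$ is excluded from $O$ independently with probability at most $2\eta$. By Bernstein's inequality, the excluded numbers sum to at most $4\eta ng+C\ell=o(ng)$. This proves the first claim.

For large $n$ we have $M\le\ell^3/p$, so $w_i\le g$. Also $\|P_i-P_j\|\le\sqrt g$. Theorem 4.1(a) therefore gives
$$\sqrt\nu\le\sigma\sqrt{v_i+v_j}+C\sqrt g+o(\sigma).$$
The second claim follows because $\sqrt{g\ell/(np)}=o(g)$.

*Cases (b) and (c).* Use the planar predictor. At most $4\eta n+2$ indices are excluded from $O$ w.o.p., and each contributes at most $\kappa g$. This proves the first claim.

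By Theorem 4.1, $\beta_k\le\kappa g+o(\sigma)$ on $O$. Hence
$$\sqrt\nu\le\sigma\sqrt{v_i+v_j}+\kappa g+o(\sigma),\qquad m\le C(g+\sigma\sqrt\ell).$$
The other two claims follow because $\ell^2/(np)\to0$.

*Conclusion.* We have $c_\alpha+\sqrt{2x}=(4+o(1))\sqrt\ell$ and $p'=(1-o(1))p$. By (2), (10) and $v_i+v_j\le1/2$, the right side of condition (12) in Lemma B.2 is at most
$$\{(1+2\epsilon)^{-1/2}+o(1)\}\,g.$$
So (12) holds for large $n$. Since $3n^2e^{-x}\to0$, all required arrows are drawn with probability $1-o(1)$. On the event of Theorem 4.2 there is no cycle, so they all appear in the diagram.

*The variant $\widetilde{\mathbf H}$.* Now $\sigma^2\ge\ell^3/(np)$, so $M/n=o(\sigma^2)$. Under Assumption 4.2, Theorem 4.1(b) then gives $\|\widehat P_i-P_i\|=o(\sigma)$. Thus the argument for case (a) proves (10) in every case. The new $V_0$ and critical value change the right side of (12) by a factor $1+o(1)$ and an additive term $C\ell/(\eta np)=o(g)$. The conclusion is unchanged. ∎

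### A.4 Proof of Theorem 4.4

Split the set $S$ of multiples of $\lceil\ell\rceil$ in $[n]$ into halves $S^+$ and $S^-$. Fix $\beta<1$ with $4\sqrt\beta>4-\epsilon$, and put
$$v=\frac1n\sum_k\psi'(\theta^0_k)\ge c,\qquad\Delta=\sqrt{\frac{8\beta\ell}{npLv}}\to0.$$
Independently draw $\theta_i$ uniformly from $\{0,\Delta\}$ for $i\in S^+$, and from $\{-\Delta,0\}$ for $i\in S^-$. Keep $\theta_k=\theta_k^0$ outside $S$.

Since $|S|=o(n)$, every $i\in S$ has $v_i=(1+o(1))v$. A pair with scores $\Delta$ and $-\Delta$ has win-rate gap
$$(2+o(1))\Delta v=(4\sqrt\beta+o(1))\sqrt{2v\ell/(npL)}.$$
The event in the theorem therefore requires every such pair to be ordered.

*Decoupling.* By Bernstein's inequality, with probability $1-o(1)$ every $i\in S$ has at most $2np/\ell$ neighbors in $S$, and its neighbors $k\notin S$ satisfy $\sum_k\psi'(\theta_k^0)=(1+o(1))npv$. Condition on such a graph.

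Replace each comparison between $i,i'\in S$ by two independent exponential variables with rates $e^{\theta_i}$ and $e^{\theta_{i'}}$. This only adds information, because the index of the smaller variable has the law of the BTL winner. The informative data now form independent blocks indexed by $i\in S$. Block $i$ has a law $Q_{i,\theta_i}$ that depends only on $\theta_i$. It is a product of Bernoulli and exponential laws, with total Fisher information $(1+o(1))npLv$ at zero.

*Overlap.* Consider a factor with Fisher information $\mathcal I$ at zero, and two parameters in $[-\Delta,\Delta]$ at distance $\Delta/2$. By Taylor expansion, their Kullback–Leibler divergence is $(1+O(\Delta))\mathcal I\Delta^2/8$. The log-likelihood ratio has variance $O(\mathcal I\Delta^2)$.

For $u\in\{0,\Delta\}$, put $\Lambda_u=\log(dQ_{i,\Delta/2}/dQ_{i,u})$. Under $Q_{i,\Delta/2}$, each $\Lambda_u$ thus has mean $(\beta+o(1))\ell$ and variance $O(\ell)$. Jensen's inequality gives
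$$\int\min(dQ_{i,0},dQ_{i,\Delta})=\mathbb Ee^{-\max(\Lambda_0,\Lambda_\Delta)}\ge n^{-\beta-o(1)}.$$
The same bound holds with $-\Delta$ in place of $\Delta$.

For large $n$, the two possible laws of each block therefore share a mixture component of weight $n^{-(1+\beta)/2}$. Call $i$ *erased* if its block is drawn from this component. The number of erased indices in each half tends to infinity in probability. Given the data and the erased set, the erased scores are independent and uniform.

*Conclusion.* Form as many disjoint erased pairs $(i,j)\in S^+\times S^-$ as possible. If the diagram has $i\succ j$, it is incorrect when both scores are zero. Otherwise it misses a required relation when the scores are $(\Delta,-\Delta)$. Each pair thus causes a failure with conditional probability $1/4$, independently of the other pairs.

The prior average of the success probability is therefore $o(1)$, which proves the theorem. By continuity, the ties in this construction can be broken by arbitrarily small perturbations. ∎

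### A.5 Proof of Theorem 4.5

In each setting we construct random matrices $P^+$ and $P^-$ with $\pm(\tau_1-\tau_2)\ge\delta_*$. We show that the two laws of the data are within total variation distance $1/3$. The probabilities of the two correct decisions then sum to at most $4/3$, which proves the claim.

All variables $\zeta$ below are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$.

**Settings (a′) and (a).** Divide the models into $[m]$ and its complement. Put $P^\pm_{ik}=1/2$ within each group. For $i\le m<k$ and $\delta\le1/10$, put
$$P_{ik}^\pm=\frac34+\frac{\zeta_k}{20}\pm\frac\delta2\mathbf 1\{i=1\}.$$
The rows of the first group are totally ordered. They dominate the rows of the second group, which are ordered by $-\zeta_k$. So Assumption 4.1 holds. Moreover $\tau_1-\tau_2=\pm\delta(n-m)/(2n)$, and $m$ win rates lie in the closed interval between $\tau_1$ and $\tau_2$.

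For (a′), we use Lemma B.3. A neighbor $k>m$ of model 1 is masked at level $1/20$ unless it meets another model in $[m]$. That exception has probability at most $mp$. Model 1 has at most $mp$ neighbors in $[m]$ on average. Hence $\mathrm{TV}^2\le C\delta^2np(1+mpL)$, and we take $\delta=c/\sqrt{np(1+mpL)}$.

For (a), take $\delta=1/10$ and $n-m=\lfloor1/(3p)\rfloor$. The data can be coupled to agree unless model 1 meets the second group. This has probability at most $1/3$. The gap is at least $1/(120np)$.

**Settings (b) and (c).** Put $u_1=\pm\delta$ with $\delta\le1/10$, and put $u_2=0$. For $k\ge3$, put $u_k=1/2+k/(2n)$ in (b) and $u_k=k/n-1/2$ in (c). For dyadic $r\in[1/n,1]$ and $z\in r\mathbb Z$, define
$$\varphi_{r,z}(x,y)=\min\big\{r,\ (2r-\max(|x|,|y-z|))_+\big\}.$$
Then define
$$F=\frac1{200\ell}\sum_{r,z}\zeta_{r,z}\varphi_{r,z},\qquad f(x,y)=\frac12+\frac{x-y}4+F(x,y)-F(y,x),$$
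and set $P_{ik}^\pm=f(u_i,u_k)$.

There are at most $2\ell$ scales, and at most four bumps of each scale are nonzero at any point. So $F$ is $0.04$-Lipschitz in each coordinate, and the slope of $f$ in $x$ lies in $[1/6,1/3]$. It follows that all entries lie in $[0.1,0.9]$ and that Assumptions 4.1 and 4.2 hold. Assumption 4.3 holds in (c). Finally, $\pm(\tau_1-\tau_2)\ge\delta/6$.

*Masking.* Let $\bar u$ equal $u$ except that $\bar u_1=0$. For a neighbor $k$ of model 1, let $d_k$ be the smallest sup-norm distance from $(0,\bar u_k)$ to a point $(\bar u_{i'},\bar u_{k'})$ of another oriented edge. The edge $(k,1)$ is included, so $d_k\le1$. Put $y_0=\max(\delta,L^{-1/2})\ge1/n$.

Suppose $d_k\ge8y_0$. Choose a dyadic $r\in(d_k/8,d_k/4]$, and $z\in r\mathbb Z$ with $|z-u_k|\le r$. Then $\varphi_{r,z}(\pm\delta,u_k)=r$. Under either sign, every other oriented edge lies at distance at least $d_k-\delta-r\ge2r$ from $(0,z)$, so the bump vanishes there. Thus $k$ is masked at level at least $d_k/(1600\ell)$.

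For the remaining neighbors we use $\min(L,\delta^{-2})=y_0^{-2}$. Lemma B.3 now gives
$$\mathrm{TV}^2\le C\delta^2\ell^2\,\mathbb E\sum_k\max(d_k,y_0)^{-2}\le C\delta^2\ell^2\sum_{\substack{y=2^sy_0\le2\\ s\ge0}}y^{-2}\,\mathbb E\#\{k:d_k\le y\},\tag{11}$$
where $k$ ranges over the neighbors of model 1.

*Counting.* Let $1/n\le y\le1/4$, and let $n_0(y)$ be the number of models with $|\bar u_i|\le y$. Then $n_0(y)=2$ in (b), and $n_0(y)\le Cny$ in (c).

If $d_k\le y$, then either $|\bar u_k|\le y$, or one of at most $Cn_0(y)ny$ other pairs is an edge. Therefore
$$\mathbb E\#\{k:d_k\le y\}\le p\,n_0(y)+C(np)^2n_0(y)\,y\le C(np)^2n_0(y)\,y.$$
For $y>1/4$, the expected count is at most $np$.

Substituting in (11) gives $\mathrm{TV}^2\le C\delta^2\ell^2(np)^2\sqrt L$ in (b), and $\mathrm{TV}^2\le C\delta^2\ell^3n^3p^2$ in (c). Taking $\delta=6\delta_*$ with $c$ small completes the proof. ∎

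### A.6 Proof of Theorem 4.7

After the reversals, the test outcomes in window $W$ are binomial proportions with means
$$a_k=(1-2b)P^W_{ik},\qquad a_k'=(1-2b)P^W_{jk}+2b.$$

*Validity.* Suppose that $\tau_i(\mathbf x)\le\tau_j(\mathbf x)$ for some $\mathbf x$, and take $W=W(\mathbf x)$. Then $P^W_{ik}\le P^W_{jk}+2b$, so $a_k\le a_k'$ for all $k$. An arrow requires rejection in this particular window. By Lemma B.1, this has probability at most $\alpha/(2n^2)$. A union bound over pairs proves the first claim.

*Resolution.* If $L\mu(W)\ge2$, then $p_W\ge p/2$, because a binomial median is at least the integer part of the mean. In this case also $L_W\ge L\mu(W)/4$. Otherwise $L_W=1$ and $p_W\ge pL\mu(W)/3$. In both cases $np_W\ge\ell^3$. With $\sigma_W^{-2}=\min\{L_W,(np_W)^2/\ell^5\}$, we obtain
$$\sigma_W\sqrt{\frac{\ell}{np_W}}\le C\Big(\sqrt{\frac\ell{npL\mu_0}}+\frac{\ell^3}{(np)^{3/2}}\Big).$$

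Fix a pair satisfying (3) and a window $W=W(\mathbf x)$. Put $g=\tau_i(\mathbf x)-\tau_j(\mathbf x)$. The matrix $P^W$ satisfies the hypothesis of Theorem 4.1(b) with $b_0=(2\kappa+2)b$. The means $a_k$ and $a_k'$ are within $3b$ of $P_{ik}(\mathbf x)$ and $P_{jk}(\mathbf x)$. As in case (b) of Appendix A.3, we have w.o.p.
$$G\ge(1-o(1))g-6b,\qquad\sqrt\nu\le C(\sigma_W+g+b),\qquad m\le C(\sigma_W\sqrt\ell+g+b).$$

Take $x=(A_0+3)\ell$ in Lemma B.2. The right side of (12) is at most $C\sigma_W\sqrt{\ell/(np_W)}+o(g+b)$. So (12) holds if the constant in (3) is large enough. A union bound over pairs and windows, together with validity, proves the second claim. ∎

## B Proof of Technical Lemmas

In Lemmas B.1 and B.2 we condition on the training data and take $V_0=n^{-2}$. For $k\in O$, the outcomes $Y_{ik}$ and $Y_{jk}$ are binomial proportions from $L$ trials, with means $a_k$ and $a_k'$. These outcomes and the Bernoulli($p'$) test indicators are all independent. Write $S=\sum_OZ_k$ and $V=V_0+\sum_OZ_k^2$.

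**Lemma B.1 (Size).** If $a_k\le a_k'$ for all $k\in O$, then $\mathbb P(T_{ij}\ge c_\alpha)\le\alpha/(2n^2)$.

*Proof.* Write $Z_k=U-U'$, where $U=I_{ik}(Y_{ik}-\widehat P_{ik})$ and $U'=I_{jk}(Y_{jk}-\widehat P_{ik})$. The two terms are independent, and $U$ is stochastically smaller than $U'$. Replacing $U$ by an independent copy of $U'$ makes the difference symmetric. Since $\tanh$ is odd and increasing, $\mathbb E\tanh(\lambda Z_k)\le0$ for $\lambda>0$.

Now $e^{z-z^2/2}\le e^z/\cosh z=1+\tanh z$. Independence therefore gives
$$\mathbb E\,e^{\lambda S-\lambda^2V/2}\le1\qquad\text{for all }\lambda>0.$$

Let $t=c_\alpha$. If $S\ge t\sqrt V$, the exponent is at least $(t^2-1)/2$ whenever $\lambda\sqrt V\in[t,t+1]$. These values of $\lambda$ have measure at least $1/(t+1)$ under $d\lambda/\lambda$. Since $n^{-2}\le V\le n$, they lie in $[t/\sqrt n,(t+1)n]$, whose measure is at most $\log(2n^{3/2})\le3\ell$. Integrating over this interval and applying Markov's inequality gives the left side of (1). ∎

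**Lemma B.2 (Power).** Fix $A$, and let $\ell\le x\le A\ell$ and $\sigma\ge\max(L^{-1/2},1/n)$. Define $\beta_k=|a_k-\widehat P_{ik}|+|a_k'-\widehat P_{ik}|$ and
$$G=\frac1n\sum_{k\in O}(a_k-a_k'),\qquad\nu=\frac1n\sum_{k\in O}\big(\operatorname{Var}Y_{ik}+\operatorname{Var}Y_{jk}+\beta_k^2\big),\qquad m=\min\Big\{1,\ \sigma\sqrt\ell+\max_{k\in O}\beta_k\Big\}.$$
Then $T_{ij}\ge c_\alpha$ with probability at least $1-3e^{-x}$, provided that
$$G\ge(c_\alpha+\sqrt{2x})\sqrt{\frac{\nu}{np'}}+\frac{Cm\ell}{np}.\tag{12}$$

*Proof.* Direct calculation gives $\mathbb ES=np'G$ and $\sum_k\mathbb EZ_k^2\le np'\nu$. By Hoeffding's inequality and $|Z_k|\le1$, we have $\mathbb P(|Z_k|>Cm)\le n^{-A-2}$.

Replace $Z_k$ by zero on that event. With probability at least $1-e^{-x}$, no variable changes. The mean of the sum changes by at most $1/n\le m$, and the second moments do not increase.

Apply Bernstein's inequality to the truncated variables and to their squares. The squares have total variance at most $Cm^2np'\nu$. With probability at least $1-3e^{-x}$, we obtain
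$$S\ge np'G-\sqrt{2x\,np'\nu}-Cm\ell,\qquad\sqrt V\le\sqrt{V_0}+\sqrt{np'\nu}+Cm\sqrt\ell.$$
Since $\sqrt{V_0}\le m$ and $c_\alpha\le C\sqrt\ell$, condition (12) implies $S\ge c_\alpha\sqrt V$. ∎

**Lemma B.3 (Masking).** Let $P^+$ and $P^-$ be functions of independent variables $\zeta$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Suppose their entries lie in $[0.1,0.9]$, agree on pairs not containing model 1, and satisfy $|P_{1k}^+-P_{1k}^-|\le\delta$.

Given the graph, call a neighbor $k$ of model 1 *masked at level* $h_k$ if some variable $\zeta^{(k)}$ affects no other edge and $P_{1k}^\pm-h_k\zeta^{(k)}$ does not depend on $\zeta^{(k)}$. Put $h_k=0$ for the other neighbors. Then the two laws of the data satisfy
$$\mathrm{TV}^2\le C\delta^2\,\mathbb E\sum_k\min\{h_k^{-2},\,L,\,\delta^{-2}\},$$
where the sum is over the neighbors of model 1.

*Proof.* Reveal the graph and all variables other than the $\zeta^{(k)}$. These have the same law under both signs. Given them, the edge outcomes are independent, and only the edges at model 1 can have different laws.

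For such an edge, the squared Hellinger distance is at most 2. By convexity and the usual bound for binomial laws, it is also at most $CL\delta^2$.

For a masked edge, we may further reveal $P_{1k}$. After rescaling, its two laws are translates of the density of $\zeta$ by at most $\delta/h_k$. The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So the squared Hellinger distance is at most $\pi^2\delta^2/(4h_k^2)$.

Squared Hellinger distance is subadditive over independent coordinates and bounds $\mathrm{TV}^2$. Averaging over the revealed variables proves the lemma. ∎
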